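Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE GREATEST POSSIBLE RAPIDITY OF STEEPEST DESCENT FOR ELLIPTIC EQUATIONS

Kantorovitch [1] solves the Dirichlet problem by a process requiring one Poisson equation per step. The error decreases as a geometrical progression, whose denominator he estimates from above. We ask how far below this estimate the true denominator can lie when the coefficients are merely measurable. For equations without a term of order zero in a simply connected plane domain, and for almost all data, we find that the estimate overstates the asymptotic number of steps by a factor of at most $9/4$. This factor is exact.

Let $D\subset\mathbb R^N$ be a bounded domain and $A(x)$ a real symmetric measurable matrix. Let $\alpha$ be the essential infimum of its least eigenvalue and $\beta$ the essential supremum of its greatest, $0<\alpha<\beta<\infty$. We consider

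$$L(u)=\operatorname{div}(A\nabla u)-f=0,\qquad I(u)=\int_D(A\nabla u\cdot\nabla u+2fu)\,dx \tag{1}$$

with assigned boundary values. Equation (19) of [1], with $c=0$, is the case of a diagonal $2\times2$ matrix. We give $H=H_0^1(D)$ the scalar product $(u,w)=\int\nabla u\cdot\nabla w$. For any bounded symmetric matrix or scalar function $A$, define $B=B_A$ on $H$ by $(Bu,w)=\int A\nabla u\cdot\nabla w$. The process is

$$\Delta\eta_n=L(u_n),\quad \eta_n\in H,\qquad u_{n+1}=u_n-\frac{(\eta_n,\eta_n)}{(B\eta_n,\eta_n)}\,\eta_n .\tag{2}$$

If $\bar u$ is the solution, we write the denominator in the form

$$q=\lim_{n\to\infty}\,[I(u_n)-I(\bar u)]^{1/n}=\frac{(\beta-\alpha)^2}{(\beta-\alpha)^2+K\alpha\beta}.\tag{3}$$

The estimate $q\le(\beta-\alpha)^2/(\beta+\alpha)^2$ of [1, 2] says that $K\ge4$. The ratio of the estimated to the true number of steps is asymptotically $\log(1+Kx)/\log(1+4x)$, where $x=\alpha\beta/(\beta-\alpha)^2$. This is at most $K/4$, and tends to $K/4$ as $\beta/\alpha\to\infty$.

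Some data must be excluded, since the process stops at once if $\eta_0$ is an eigenfunction. We say *almost all data* when the excluded $\eta_0$ lie in the zero sets of countably many nonzero continuous polynomials on $H$. For fixed $u_0$, the excluded $f$ are then of the first category, also among smooth functions. A *sign function* means a measurable $\sigma=\pm1$ taking both values on sets of positive measure. Our results are the following.

**I.** *In a bounded simply connected plane domain, $4\le K\le9$ for almost all data. If $A$ is scalar and takes two values, then $K\le8$ for almost all data. Whatever $D,\alpha,\beta$ may be, neither 9 nor 8 can be lowered.*

**II.** *In such a domain, if an interval $(\lambda',\lambda'')\subset[\alpha,\beta]$ contains no point of the spectrum of $B$, then*

$$\lambda''-\lambda'\le\max(\lambda'-\alpha,\ \beta-\lambda'').\tag{4}$$

*Thus the spectrum always meets the closed middle third of $[\alpha,\beta]$. Conversely, every interval with $\alpha<\lambda'<\lambda''<\beta$ satisfying (4) strictly is free from the spectrum for some three-valued scalar $A$.*

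**III.** *In such a domain, $B_\sigma$ is not invertible for any sign function $\sigma$.*

**IV.** *In every bounded domain of $\mathbb R^3$ there is a sign function for which $B_\sigma$ is invertible. For the coefficient equal to $\alpha$ where $\sigma=-1$ and to $\beta$ where $\sigma=1$, we have $K>8$ on a nonempty open set of data.*

The plan is this. The greatest $K$ is determined by the distance from the spectrum to its midpoint. A wide gap there would make some $B_\sigma$ invertible. In the plane this is prevented by a Fredholm index, which would have to equal 2 in one material and 0 in the other. In space we produce a gap by interlacing the two materials on infinitely many scales.

**1. Equations in Hilbert Space.** Let $B$ be any self-adjoint operator whose spectrum has the ends $\alpha,\beta$. In (2) we have $\eta_n=B(u_n-\bar u)$ and $I(u_n)-I(\bar u)=(B^{-1}\eta_n,\eta_n)$. The substitution $t=(2\lambda-\alpha-\beta)/(\beta-\alpha)$ carries the spectrum onto a set $\Sigma\subset[-1,1]$. Put $\gamma=\operatorname{dist}(0,\Sigma)$ and suppose $\gamma<1$. We show that *for almost all data*

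$$K\le\frac{8}{1-\gamma^2},\tag{5}$$

*and that every smaller number is exceeded by $K$ on a nonempty open set of data.* This is in substance the stability analysis of [3, 4]; we prove it in the form needed.

Let $\nu_n$ be the spectral measure of $\eta_n/\|\eta_n\|$ on $\Sigma$. Denote its mean, second moment and variance by $m_n,k_n,d_n$, and suppose $d_0>0$. With $s=(\beta+\alpha)/(\beta-\alpha)$,

$$\nu_{n+1}=\frac{(t-m_n)^2}{d_n}\,\nu_n,\qquad \|\eta_{n+1}\|^2=\frac{d_n}{(s+m_n)^2}\,\|\eta_n\|^2 .$$

Put $Q_n=(t-m_n)(t-m_{n+1})$ and $\pi_n=Q_n-d_n$. The polynomial $\pi_n$ is orthogonal to $1$ and $t$ with respect to $\nu_n$, and $\int Q_n^2\,d\nu_n=d_nd_{n+1}$. Hence $\int\pi_n^2\,d\nu_n=d_n(d_{n+1}-d_n)$, so $d_n$ increases to a limit $d$. From $\nu_{n+2}=Q_n^2\nu_n/(d_nd_{n+1})$ and the same orthogonality,

$$m_{n+2}-m_n=\int\frac{(t-m_n)\,\pi_n^2}{d_nd_{n+1}}\,d\nu_n,\qquad k_{n+2}-k_n=\int\frac{(t^2+k_n-2m_n^2)\,\pi_n^2}{d_nd_{n+1}}\,d\nu_n .\tag{6}$$

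In particular $|m_{n+2}-m_n|\le2(d_{n+1}-d_n)/d_0$. Therefore $m_{2n}\to m$ and $m_{2n+1}\to m'$. With $Q=(t-m)(t-m')$ we obtain $q=d/Q(-s)$.

Choose $t_*\in\Sigma$ with $|t_*|=\gamma$. For almost all data, $\nu_0$ has support $\Sigma$ and $m_n\ne t_*$ for every $n$. Indeed, the first condition fails only in the kernels of countably many nonzero spectral projections. As for the second, $m_n$ is a rational function of the moments of $\eta_0$. It is not constant, because $\nu_0$ can approach any measure on $\{-1,1\}$ with mean $h\in(-1,1)$, for which $m_n=(-1)^nh$.

For such data the points $-1,t_*,1$ lie in the support of every $\nu_n$. Hence $|Q|\le d$ at these points, for otherwise the $\nu_{2n}$-measure of a neighbourhood would tend to infinity. Lagrange's formula now gives

$$\frac1q=\frac{Q(-s)}d\le1+\frac{2(s^2-1)}{1-\gamma^2}.$$

Since $s^2-1=4\alpha\beta/(\beta-\alpha)^2$, this is (5).

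Next choose $h$ with $2c=1+\gamma^2-2h^2>0$. As long as $\gamma^2+k_n-2m_n^2\ge c$, formulae (6) give $|m_{n+2}-m_n|\le(2/c)(k_{n+2}-k_n)$. Also $k_n\le1$. If $(m_0,k_0)$ is close enough to $(h,1)$, induction therefore gives

$$k_{2n}\ge k_0,\qquad |m_{2n}-m_0|\le 2(1-k_0)/c\qquad\text{for all }n.$$

The same holds for odd indices, since $(m_1,k_1)$ is close to $(-h,1)$. Thus on a nonempty open set of data $(m,m',d)$ is as close as we wish to $(h,-h,1-h^2)$, and $K$ to $4/(1-h^2)$. It remains to let $2h^2$ approach $1+\gamma^2$.

**2. Ordinary and Partial Differential Equations.** Let $\Pi_D$ be the orthogonal projection of square-integrable vector fields onto the gradients of $H$, and $\Pi_0$ the corresponding projection for the whole of $\mathbb R^N$.

*At every Lebesgue point $x_0$ of $A$, the numbers $\lambda=A(x_0)\xi\cdot\xi$ with $|\xi|=1$ belong to the spectrum of $B$.* For $\varphi\in C_0^\infty$ and $u=\varphi((x-x_0)/r)$ we have

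$$\|(B-\lambda)u\|\le\|(A-A(x_0))\nabla u\|_{L^2}+\|\Pi_0(A(x_0)-\lambda)\nabla u\|_{L^2}.$$

The first term is $o(\|u\|)$ as $r\to0$. By Fourier transformation, the second is an arbitrarily small multiple of $\|u\|$ when $\varphi=\psi(x)\cos(j\xi\cdot x)$ with $\psi$ fixed and $j$ large.

It follows that $\alpha,\beta$ are the ends of the spectrum. Moreover, if $(\lambda',\lambda'')\subset[\alpha,\beta]$ is free from the spectrum, then almost everywhere either $A\le\lambda'$ or $A\ge\lambda''$, and both cases occur on sets of positive measure. We attach to the gap the sign function equal to $-1$ in the first case and $1$ in the second.

Write $\sigma=2\chi-1$, where $\chi$ is the characteristic function of a set $E$. For any orthogonal projection $\Pi$, let $\mu$ be the infimum of $\|\Pi\sigma F\|$ over unit fields $F=\Pi F$. Since $\sigma$ is isometric,

$$1-\mu^2=\|(1-\Pi)\sigma\Pi\|^2=4\|[\Pi,\chi]\|^2=4\|(1-\chi)\Pi\chi\|^2 .\tag{7}$$

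The compression of $\sigma$ to the range of $\Pi$ is invertible exactly when $\mu>0$, and $\mu$ is the same for $\Pi$ and $1-\Pi$. For $\Pi=\Pi_D$ this compression is $B_\sigma$.

*For ordinary equations $K$ has no bound.* Take $D=(0,1)$, with $A=\beta$ on an interval of length $\varepsilon<1/2$ and $A=\alpha$ elsewhere. Here $B$ is multiplication by $A$, compressed to functions of mean zero. Its spectrum consists of $\alpha$, $\beta$ and $\varepsilon\alpha+(1-\varepsilon)\beta$. Hence $\gamma=1-2\varepsilon$, and $K$ is arbitrarily large on open sets of data.

*For $N\ge2$ and almost all data, $K$ is bounded by a constant depending only on $N$.* Let $\sigma$ be a sign function. Slide a ball of small radius $r$ along a path in $D$, from a density point of $E$ to one of its complement. In some position $E$ fills exactly half of it. The ball shifted by $10re_1$ is at least half filled by one of the two materials. Call that part $Y$, and let $X$ be the part of the first ball filled by the other material.

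The $(1,1)$ entry of the kernel of $\Pi_D$ is a mixed second derivative of the Green function. On $X\times Y$ it equals

$$\text{const}\cdot\frac{|x-y|^2-N(x_1-y_1)^2}{|x-y|^{N+2}}+O(1),$$

so it has one sign and is of order $r^{-N}$. Testing on the characteristic functions of $X$ and $Y$ gives $\|(1-\chi)\Pi_D\chi\|\ge c_N>0$.

If $\gamma>1/2$, the matrix $(2A-\alpha-\beta)/(\beta-\alpha)$ differs by at most $1-\gamma$ from the sign function of the central gap. Then $\mu\ge2\gamma-1$, and (7) gives $\gamma(1-\gamma)\ge c_N^2$. So $\gamma$ stays away from 1, and (5) applies.

**3. Two-Valued Coefficients in the Plane.** To prove III, suppose that $B_\sigma$ is invertible. Since Dirichlet integrals with a scalar coefficient are conformally invariant, we may replace $D$ by the upper half-plane.

The orthogonal complement of the range of $\Pi_D$ consists of the divergence-free fields. A rotation through a right angle, which commutes with $\sigma$, turns these into all the square-integrable gradients. By (7), the compression of $\sigma$ to all gradients is therefore invertible too.

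Extend $\sigma$ evenly to the plane. The two compressions become those to the gradients of odd and of even functions. Their direct sum is the compression to the range of $\Pi_0$. Hence $2\|(1-\chi)\Pi_0\chi\|<1$.

Identify vector fields with complex functions. Let $S$ be the Beurling transform, the unitary operator in $L^2(\mathbb C)$ with $S\bar\partial f=\partial f$. Then $(2\Pi_0-1)F=\overline{SF}$ and $S^*F=\overline{S\bar F}$. Thus $(1-\chi)S\chi$ and $(1-\chi)S^*\chi$ have norm less than 1. Consequently $\chi S\chi$ and its adjoint are bounded below on $L^2(E)$, and

$$G=\chi S\chi+1-\chi\tag{8}$$

is invertible. We shall show that this cannot happen when $E$ and its complement both have positive measure.

We use the fact [5] that $[S,\varphi]$ is compact for every $\varphi$ continuous on the Riemann sphere. Let $e(z)$ be the orthogonal projection of $\mathbb C^2$ onto the line through $(1,z)$; it is smooth on the sphere. Put $e_{a,r}(z)=e((z-a)/r)$, and consider in $L^2(\mathbb C;\mathbb C^2)$ the operators

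$$W_{a,r}=e_{a,r}\,G\,e_{a,r}+1-e_{a,r},\qquad a\in\mathbb C,\quad r>0 .$$

They are Fredholm operators, since replacing $G$ by $G^{-1}$ gives an inverse modulo compact operators. They depend continuously on $(a,r)$ in norm. *Hence they all have the same index.*

Fix $a$ and substitute $a+rz$ for $z$. Then $\chi$ becomes $\chi_r(z)=\chi(a+rz)$, $G$ becomes $G_r=\chi_rS\chi_r+1-\chi_r$, and $W_{a,r}$ and its approximate inverse become

$$W_r=eG_re+1-e,\qquad V_r=eG_r^{-1}e+1-e .$$

Let $a$ be a density point of $E$ or of its complement, and let $r\to0$. Then $\chi_r$ tends strongly to $1$ or $0$. So $G_r$ tends strongly, with its adjoint, to $G_0=S$ or $G_0=1$ respectively. The same is true of the inverses, whose norms do not depend on $r$. The commutators $[e,G_r]=\chi_r[e,S]\chi_r$ converge *in norm*, because $[e,S]$ is compact. Therefore the compact operators

$$V_rW_r-1=eG_r^{-1}[e,G_r]e,\qquad W_rV_r-1=e[G_r,e]G_r^{-1}e\tag{9}$$

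also converge in norm.

This suffices to pass to the limit in the index. Put $W_0=eG_0e+1-e$, $X=\ker W_0$ and $Y=\ker W_0^*$. Let $P_X$ be the projection onto $X$. The operator

$$(F,y)\mapsto(W_rF+y,\ P_XF),\qquad L^2\oplus Y\to L^2\oplus X,$$

has index $\operatorname{ind}W_r-\operatorname{ind}W_0$. Suppose it annihilates unit vectors $(F_r,y_r)$ for a sequence $r\to0$. Then $F_r=-V_ry_r-(V_rW_r-1)F_r$, so by (9) a subsequence converges in norm. The limit is a unit vector with $W_0F+y=0$ and $P_XF=0$, which is impossible. The adjoint operator has the same form and is treated in the same way. Thus $\operatorname{ind}W_r=\operatorname{ind}W_0$ for small $r$.

At a density point of the complement, $W_0=1$ and the index is 0. At a density point of $E$, it is the index of $eSe$ on the range of $e$. To compute this, let $e\bar\partial$ and $e\partial$ act on the functions $f=ef$ of class $H^1$ on the sphere, with values in $eL^2(\mathbb C;\mathbb C^2)$. The map

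$$f\mapsto\bar\partial f-e\bar\partial f=(\bar\partial e)f$$

is compact by Rellich's theorem. Hence $(eSe)(e\bar\partial)-e\partial$ is compact.

By the Riemann–Roch theorem, the Cauchy–Riemann operator of a line bundle of degree $j$ on the sphere has index $j+1$. Now $e\bar\partial$ is this operator for the tautological bundle, of degree $-1$. The operator $e\partial$ is complex conjugate to the one for the conjugate bundle, of degree $1$. So $\operatorname{ind}(eSe)=2-0=2$.

The common index of the $W_{a,r}$ would thus equal both 0 and 2. This proves III.

**4. Arbitrary Coefficients in the Plane.** Let $(\lambda',\lambda'')$ be free from the spectrum, and let $\sigma$ be its sign function. Put

$$\lambda_0=\frac{\lambda'+\lambda''}2,\qquad g=\frac{\lambda''-\lambda'}2,\qquad M=\max(\lambda'-\alpha,\ \beta-\lambda'').$$

The eigenvalues of $\sigma(A-\lambda_0)$ lie in $[g,g+M]$. Hence

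$$\|B-\lambda_0-(g+M/2)B_\sigma\|\le M/2,\qquad \|(B-\lambda_0)^{-1}\|\le1/g .$$

If $M<2g$, it follows that $B_\sigma$ is invertible, contrary to III. This proves (4).

In particular $\gamma\le1/3$, and (5) gives $K\le9$. For a two-valued scalar coefficient, III says that $\gamma=0$. So $K\le8$, and by section 1 this number cannot be lowered.

For the remaining assertions we may take $D$ to be the unit disc. Let $A$ equal $a_0,a_1,a_2$, counting from the centre, in the three regions separated by the circles of radii $e^{-2T}$ and $e^{-T}$. Functions vanishing on both circles, and radial functions, contribute only the eigenvalues $a_0,a_1,a_2$.

What remains are the piecewise harmonic functions of angular degree $j\ge1$. If $y,z$ are their amplitudes on the two circles, their Dirichlet integrals over the three regions are proportional to

$$y^2,\qquad (y^2+z^2)\coth jT-\frac{2yz}{\sinh jT},\qquad z^2\coth jT .$$

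As $T\to\infty$, the two corresponding eigenvalues tend, uniformly in $j$, to $(a_0+a_1)/2$ and $(a_1+a_2)/2$.

Take $a_0=\alpha$ and $a_2=\beta$. If $\lambda''-\lambda'<\lambda'-\alpha$, the choice $a_1=\lambda''$ leaves $(\lambda',\lambda'')$ free for large $T$. If $\lambda''-\lambda'<\beta-\lambda''$, take $a_1=\lambda'$. Finally, $a_1=(\alpha+2\beta)/3$ gives $\gamma\to1/3$, so by section 1 the number 9 cannot be lowered. This completes I and II.

**5. Two-Valued Coefficients in Space.** To prove IV, we separate the two materials by an auxiliary one, of conductivity near $v_*=19/21$, and then remove it by degrees.

A *cell* is a ball divided by concentric spheres of relative radii $\rho\tau/2$, $\rho\tau$ and $\rho$, where $\tau^3=302/2867$ and $0<\rho\le1/2$. Counting from the centre, the coefficient $a$ takes in its four layers the values

$$-1-\lambda,\qquad v,\qquad 1-\lambda,\qquad v .$$

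Here $|\lambda|\le\delta$ and $|v-v_*|\le\omega$, with small $\delta,\omega$ to be chosen.

Consider a solution $U(r)Y_l$ of $\operatorname{div}(a\nabla u)=0$, regular at the centre, where $Y_l$ is a spherical harmonic of degree $l\ge1$. The quantity $w=raU'/(lU)$ is continuous, and equals $-1-\lambda$ in the core. In each layer $U$ is a combination of $r^l$ and $r^{-l-1}$. Hence, across a layer of conductivity $b$ whose radii have the ratio $\kappa<1$,

$$w_{\rm out}=b\,\frac{1+(l+1)x}{1-lx},\qquad x=\kappa^{2l+1}\,\frac{w_{\rm in}-b}{l\,w_{\rm in}+(l+1)b}.\tag{10}$$

If the denominators do not vanish, then $U\neq0$ on the outer sphere of the layer. If $b$ and $w_{\rm in}$ are positive, then $-\kappa^{2l+1}/(l+1)<x<\kappa^{2l+1}/l$, and $w_{\rm out}$ is positive. Denote by $c_l,w_l,v_l$ the values of $w$ at the outer spheres of the second, third and fourth layers.

In the second layer, at $\lambda=0$ and $v=v_*$,

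$$x=-\frac{40}{2^{2l+1}(19-2l)},\qquad (l+1)|x|\le\frac{10}{17}\quad\text{for all } l\ge1 .$$

The numbers $v_*-l/(l+1)$ are bounded away from zero. So $(l+1)|x|\le2/3$ for all $l$ when $\delta,\omega$ are small. Thus $c_l,w_l,v_l$ are all positive. We may suppose $0<v<1-\delta$, and then (10) in the last layer gives

$$|v_l-v|\le4\rho^{2l+1},\qquad \operatorname{sign}(v_1-v)=\operatorname{sign}(w_1-v).\tag{11}$$

*The operator $B_a$ is invertible on $H_0^1$ of the cell.* Functions vanishing on the three spheres, and radial functions, give only the nonzero values of $a$ as eigenvalues. For each $Y_l$ there remains a three-dimensional space of piecewise harmonic functions. Zero is not an eigenvalue there, since $U\ne0$ at the surface of the cell. As $l\to\infty$, the three eigenvalues tend to the half-sums of neighbouring values of $a$, and none of these is zero.

For $l=1$ and $\lambda=0$, formula (10) reads

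$$c_1=\frac{v(14v-10)}{17v-7},\qquad \frac{w_1-1}{w_1+2}=\tau^3\,\frac{c_1-1}{c_1+2}.$$

At $v=v_*$ we find $c_1=19/66$ and $dc_1/dv=4823/3872<2$. The choice of $\tau$ makes $w_1=v_*$, and

$$\frac{dw_1}{dv}=\tau^3\Big(\frac{w_1+2}{c_1+2}\Big)^2\frac{dc_1}{dv}<\frac19\cdot\frac94\cdot2<1 .$$

We can therefore fix first $\omega$, and then $\delta\le\omega/2$, so that $w_1-v$ has the sign of $v_*-v$ whenever $\omega/4\le|v-v_*|\le\omega$. Suppose $4\rho^3\le\omega/4$. By (11), $v_1$ then differs from $v$ by at most $\omega/4$, and for these $v$ it is displaced towards $v_*$. Hence, for every $\omega'\in[\omega/2,\omega]$,

$$|v-v_*|\le\omega'\quad\text{implies}\quad|v_1-v_*|\le\omega' .\tag{12}$$

Put $\rho_k=\rho_0(k+1)^{-1/3}$, with $\rho_0$ so small that $4\rho_0^3\le\omega/4$ and $4\sum\rho_k^5\le\omega/2$. Put $\omega_0=\omega$ and $\omega_{k+1}=\omega_k-4\rho_k^5$, so that always $\omega_k\ge\omega/2$.

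Start with $\Omega_0=D$. In the open set $\Omega_k$ choose finitely many disjoint closed balls covering at least half its volume, and make each of them a cell with $\rho=\rho_k$. Set $\sigma=-1$ in the cores and $\sigma=1$ in the third layers. Remove these closed sets from $\Omega_k$ to obtain $\Omega_{k+1}$. Then

$$|\Omega_{k+1}|\le(1-\rho_k^3/4)\,|\Omega_k|,\qquad \sum\rho_k^3=\infty .$$

So $|\Omega_k|\to0$, and a sign function $\sigma$ is defined almost everywhere.

Let $B_k(\lambda,v)$ be the operator whose coefficient is $\sigma-\lambda$ outside $\Omega_k$ and $v$ in $\Omega_k$. We prove by induction that *$B_k(\lambda,v)$ is invertible for $|\lambda|\le\delta$ and $|v-v_*|\le\omega_k$.* For $k=0$ this is clear.

Assume it for $k$, and fix $\lambda$. Put $C=B_k(\lambda,v_*)$, and let $Ru$ be the restriction of $\nabla u$ to $\Omega_k$. For any bounded operator $Z$ on the square-integrable fields in $\Omega_k$, the operator $C+R^*ZR$ is invertible exactly when $1+ZRC^{-1}R^*$ is. By hypothesis this is so for all real constants $Z\in[-\omega_k,\omega_k]$. Since $RC^{-1}R^*$ is self-adjoint, its norm is therefore less than $1/\omega_k$. Consequently

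$$C+R^*ZR\ \text{ is invertible for every operator } Z \text{ with }\|Z\|\le\omega_k .\tag{13}$$

Now let $|v-v_*|\le\omega_{k+1}$. Write $H=H_1\oplus H_2$, where $H_1$ is the sum of the spaces $H_0^1$ of the new cells and $H_2$ consists of the functions harmonic in each of them. The block of $B_{k+1}(\lambda,v)$ on $H_1$ is invertible, as shown above. It remains to invert its Schur complement on $H_2$.

The quadratic form of this complement is obtained by replacing $u\in H_2$, in each cell, by the solution with the same boundary values. Let $u_l$ be the homogeneous part of $u$ of degree $l$ about the centre of the cell. By Green's formula, the cell then contributes

$$\sum_{l\ge1}v_l\int|\nabla u_l|^2 .$$

Define $Z$ as multiplication by $v-v_*$ outside the cells. Within each cell, let $Z$ multiply the gradients of homogeneous harmonic polynomials of degree $l$ by $v_l-v_*$, and vanish on the orthogonal complement of all these gradients. By (11) and (12),

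$$\|Z\|\le\omega_{k+1}+4\rho_k^5=\omega_k .$$

The operator $C+R^*ZR$ is block-diagonal. It equals $v_*$ on $H_1$ and equals our Schur complement on $H_2$. By (13) the latter is invertible, and the induction is complete.

Since $B_k(0,v_*)-\lambda=B_k(\lambda,v_*-\lambda)$, the spectrum of $B_k(0,v_*)$ does not meet $[-\delta,\delta]$. Hence $\|B_k(0,v_*)u\|\ge\delta\|u\|$ for all $k$. These operators converge strongly to $B_\sigma$, so $\|B_\sigma u\|\ge\delta\|u\|$. The two-valued coefficient in IV therefore has $\gamma\ge\delta$. Sections 1 and 2 now give $K>8$ on a nonempty open set of data, and IV is proved. We do not know whether the bound $K\le9$ persists in space.

We close with the relation of these results to earlier work. Gergelits, Nielsen and Strakoš [6] showed that for continuous $A$ in the plane the spectrum is the whole of $[\alpha,\beta]$; with [4] this yields the constant 8 for such coefficients. The first assertion of section 2 extends their lemma on points of continuity.

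For smooth or polygonal interfaces, III is known from the theory of the Neumann–Poincaré operator and of sign-changing transmission problems [7, 8, 9], where the Beurling transform is also used. Those arguments depend on the shape of the interface. Statement III shows that in the plane no assumption on it is needed, and IV shows that in space some assumption is. The known solvability theorems at the contrast $-1$ [10] involve a loss of regularity and do not give invertibility on $H_0^1$.

The commutator estimate in section 2 is of the kind used in [5]. The rotation in section 3 is Keller's duality [11]. The twisted index follows Atiyah [12], and its use was suggested by the bulk–edge correspondence [13]. The cells of section 5 adapt the neutral coated spheres of Hashin and Shtrikman [14] and Milton's hierarchical realization of self-consistent media [15].
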